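# The limits of cross-validated multi-ridge regression for sparse system identification

Claude

*Autonomous unpublished manuscript*

**Abstract:** Multi-ridge regression gives each of the $p$ coefficients of a model its own $\ell_2$-penalty and tunes the penalties by cross-validation. We determine how much it can gain when at most $k$ coefficients are non-zero. We consider well-conditioned least-squares and instrumental-variable problems and global minimizers of the validation loss. The sample size $N$ tends to infinity with the model order and the splitting scheme fixed. No choice of splits, weights and final rescaling of the penalties gives a worst-case squared error of smaller order than $k^{2/3}p^{1/3}/N$. The lower bound already holds for FIR systems with white input. A balanced scheme that trains on a fraction of order $(k/p)^{1/3}$ of the data attains it, also with correlated regressors. Ordinary multi-fold cross-validation does no better than order $p/N$. If the ridge penalty is added to the validation loss and the training fraction is again chosen from $k$, the error falls to the sparse minimax order $k\log(ep/k)/N$.

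*Keywords:* System identification, Multi-ridge regression, Cross-validation, Lower bounds.

## 1. INTRODUCTION

When the order of a system is unknown, one usually fits a model with too many coefficients and relies on regularization to suppress the superfluous ones. If $k$ out of $p$ coefficients are non-zero and the regressors are well conditioned, least squares has squared error of order $p/N$. A suitably tuned LASSO reaches $k\log(ep/k)/N$ (Bellec et al. (2018)), which is the minimax order for a sparse Gaussian mean (Birgé and Massart (2001)).

An alternative, going back to Bengio (2000), is to optimize one ridge penalty per coefficient. Maroni et al. (2024) develop this approach for ARX and Output Error (OE) models. They observe that an infinite penalty on the zero coefficients, with no penalty on the others, removes variance without adding bias. They prove that the cross-validated estimate is consistent, and report experiments in which it outperforms LASSO. Least squares is consistent too, so their theory leaves open how much of the ideal gain cross-validation can recover.

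The closest quantitative results are the oracle inequalities of Feng and Simon (2020). Their remainder is proportional to the number of hyperparameters, which here is $p$. Mu et al. (2021) study the asymptotic optimality of cross-validation for regularized least squares. Aravkin et al. (2014) analyse the error of penalties tuned by marginal likelihood, and Červinka (2026) studies the minimizers of the validation problem with feature-wise penalties. For subset selection, Shao (1993) showed that a vanishing training fraction removes the tendency of cross-validation to overfit. This suggests that a better choice of splits might also make multi-ridge regression adapt fully to sparsity.

This paper shows that it does not. For well-conditioned problems and $N\to\infty$, the best worst-case error over all fixed splitting schemes has exact order $k^{2/3}p^{1/3}/N$ (Section 3). To our knowledge, both the lower bound and the upper bound, which is sublinear in the number of tuned hyperparameters, are new. Section 4 shows that the obstruction lies in the criterion. Combined with small training sets, a modification proposed heuristically by Maroni et al. (2023) reaches the minimax order.

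## 2. PROBLEM SETTING

### 2.1 Data-generating system

The data satisfy
$$y(t)=x'(t)\theta_{\rm o}+v(t),\qquad t=1,\dots,N, \tag{1}$$
where $x(t)\in\mathbb R^p$ collects past inputs and measured outputs. The vector $\theta_{\rm o}$ has at most $k$ non-zero entries, with $1\le k\le p$. For the ARX structure $v$ is white noise. For the OE structure $v$ is correlated with $x$, and instruments $z(t)\in\mathbb R^p$ are available. Since we study worst-case errors, $\theta_{\rm o}$ may depend on $N$. We write $h=\sqrt N\theta_{\rm o}$, which need not be bounded.

### 2.2 Identification problem

Let us cut the record into $Q$ consecutive blocks of equal length. For a non-empty $T\subseteq\mathcal D=\{1,\dots,Q\}$, let $\langle\cdot\rangle_T$ be the time average over the blocks in $T$. The losses for the ARX and OE structures are, respectively,
$$L(\theta,T)=\tfrac12\langle(y-x'\theta)^2\rangle_T,\qquad L(\theta,T)=\tfrac12\|\langle z(y-x'\theta)\rangle_T\|^2. \tag{2}$$
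In both cases, with $\delta=\sqrt N(\theta-\theta_{\rm o})$,
$$2N\,[L(\theta,T)-L(\theta_{\rm o},T)]=\delta'\hat G^{(T)}\delta-2\delta'\hat\varepsilon^{(T)}, \tag{3}$$
where:

- **ARX structure:** $\hat G^{(T)}=\langle xx'\rangle_T$ and $\hat\varepsilon^{(T)}=\sqrt N\langle xv\rangle_T$;
- **OE structure:** $\hat G^{(T)}=\langle xz'\rangle_T\langle zx'\rangle_T$ and $\hat\varepsilon^{(T)}=\sqrt N\langle xz'\rangle_T\langle zv\rangle_T$.

Fix $\kappa\ge1$. We call an experiment *regular* if there are matrices
$$\kappa^{-1}I\preceq G\preceq I,\qquad \kappa^{-1}I\preceq\Sigma\preceq I \tag{4}$$
such that, for every $Q$, as $N\to\infty$:

1. each $\hat G^{(T)}$ converges to $G$ in probability;
2. the vectors $\hat\varepsilon^{(T)}$ converge jointly in distribution to $\varepsilon^{(T)}=|T|^{-1}\sum_{q\in T}\varepsilon^{(q)}$, where the $\varepsilon^{(q)}$ are independent $\mathcal N(0,Q\Sigma)$.

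These are the usual law of large numbers and central limit theorem of identification theory (Ljung (1999)). The upper bounds in (4) are a normalization, since multiplying the loss by a constant only rescales the penalties. For OE models, (4) excludes pole-zero cancellations.

The basic example is the *white FIR experiment*, in which $x(t)=[u(t-1),\dots,u(t-p)]'$ and $u,v$ are independent standard Gaussian white noises. The law of large numbers and the martingale central limit theorem show that it is regular, with $G=\Sigma=I$. This holds for every $\theta_{\rm o}$ and for both losses (with $z=x$).

The *risk* of an estimate $\hat\theta$ is
$$\mathcal R=\lim_{c\to\infty}\limsup_{N\to\infty}\ \mathbb E\min\{N\|\hat\theta-\theta_{\rm o}\|^2,c\}. \tag{5}$$
The truncation is needed because instrumental-variable estimates may lack moments. We denote by $\bar{\mathcal R}$ the supremum of $\mathcal R$ over regular experiments with given $k,p,\kappa$. Without regularization, $\mathcal R=\operatorname{tr}(G^{-1}\Sigma G^{-1})$, which has order $p$.

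The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $\kappa$.

### 2.3 Cross-validation schemes

A *scheme* consists of:

- a number of blocks $Q$;
- pairs $(T_b,V_b)$ of disjoint non-empty subsets of $\mathcal D$, with weights $w_b>0$ summing to one;
- a refitting factor $\rho>0$.

It may depend on $k$ and $p$, but not on $N$ or on the data. With $\Lambda=\operatorname{diag}(\lambda)$, let
$$\hat\theta^{(T)}(\lambda)=\arg\min_\theta\ L(\theta,T)+\tfrac12\|\Lambda\theta\|^2,\qquad E(\lambda)=\sum_bw_b\,L\big(\hat\theta^{(T_b)}(\lambda),V_b\big). \tag{6}$$
Let $\lambda^\star$ be any global minimizer of $E$ over $[0,\infty]^p$, where $\lambda_j=\infty$ removes the $j$-th regressor. The final estimate is $\hat\theta=\hat\theta^{(\mathcal D)}(\sqrt\rho\,\lambda^\star)$. The factor $\rho$ covers corrections for the size of the training sets, such as that of Liu and Dobriban (2020).

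The key parameter is the mean inverse training fraction
$$m=\sum_bw_b\,Q/|T_b|>1. \tag{7}$$
A scheme is *balanced* if:

- $\rho=1$, every $T_b$ has size $Q/m$, and $V_b$ is its complement;
- the total weight of the training sets containing a given block is the same for all blocks, and likewise for pairs of distinct blocks.

Such designs were used by Shao (1993). Taking all subsets of a given size with equal weights gives a balanced scheme. In particular, the $Q$-fold scheme of Maroni et al. (2024) is balanced, with $m=Q/(Q-1)\le2$.

## 3. ASYMPTOTIC BEHAVIOUR

**Theorem 1. [Best achievable risk]** For all $1\le k\le p$,
$$\inf_{\text{schemes}}\bar{\mathcal R}\ \asymp\ k^{2/3}p^{1/3}. \tag{8}$$
The lower bound holds already over white FIR experiments. The upper bound is attained by every balanced scheme with $Q>16p$ and
$$\max\{2,(p/k)^{1/3}\}\le m\le2(p/k)^{1/3}.$$
For $Q$-fold cross-validation, $\bar{\mathcal R}\gtrsim p$ whatever the value of $Q$.

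The theorem follows from Propositions 1 and 2 below.

### 3.1 The limit problem

Let us use the variables $s_j=1/(1+\lambda_j^2)\in[0,1]$, and define
$$D_s=\operatorname{diag}(s),\quad R_s=\big(I-D_s(I-G)\big)^{-1},\quad P_s=R_sD_s,\quad \beta_s=(I-D_s)h.$$
For finite $\lambda$, we have $P_s=(G+\Lambda^2)^{-1}$. The operator, Frobenius and nuclear norms are denoted by $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$.

**Lemma 1. [Multi-ridge matrices]** Let $s,a\in[0,1]^p$.

(i) $\|R_s\|\le\kappa$, $\|R_s^{-1}\|\le2$, and $P_s$ is symmetric with $P_s\succeq D_s$.

(ii) $P_s-P_a=R_s(D_s-D_a)R_a'$, and this matrix is positive semidefinite if $s\ge a$. In particular,
$$\|P_s-P_a\|_*\le\kappa^2\|s-a\|_1,\qquad\|P_s-P_a\|_F\ge\|s-a\|/4.$$

(iii) $P_s$ is a convex combination of the matrices $P_a$ with $a\in\{0,1\}^p$.

Part (iii) goes back to Leamer and Chamberlain (1976).

*Proof:* The norm bounds in (i) follow from $\|D_s(I-G)\|\le1-1/\kappa$. For positive $s$ and $a$, we have
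$$P_s^{-1}=G-I+D_s^{-1}\preceq D_s^{-1},\qquad P_s-P_a=P_s(D_a^{-1}-D_s^{-1})P_a.$$
Since inversion reverses the semidefinite order, (i) and (ii) follow, and they extend to the closed cube by continuity.

For (iii), let $s^0$ and $s^1$ be obtained by setting $s_j$ to $0$ and $1$. Then $0\preceq P_s-P_{s^0}\preceq P_{s^1}-P_{s^0}$, and the last matrix has rank one. Hence $P_s$ lies on the segment from $P_{s^0}$ to $P_{s^1}$. Repeat for each $j$. ■

The limit versions of the estimation error and of the criterion are
$$\delta_s^{(T)}=R_s\big(D_s\varepsilon^{(T)}-\beta_s\big), \tag{9}$$
$$F(s)=\sum_bw_b\Big[\delta_s^{(T_b)\prime}G\,\delta_s^{(T_b)}-2\,\delta_s^{(T_b)\prime}\varepsilon^{(V_b)}\Big]. \tag{10}$$
We omit the superscript when $T=\mathcal D$. Thus $\varepsilon\sim\mathcal N(0,\Sigma)$.

**Lemma 2. [Passage to the limit]** In a regular experiment, the variables $\hat G^{(T)},\hat\varepsilon^{(T)},\varepsilon^{(T)}$ can be realized on one probability space so that the following holds almost surely. Uniformly over the minimizers $s$ of $E$,
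$$F(s)\le\min F+o(1),\qquad\sqrt N(\hat\theta-\theta_{\rm o})=\delta_{\tilde s}+o(1),$$
where $\tilde s_j=s_j/(s_j+\rho(1-s_j))$.

*Proof:* By Skorokhod's theorem we may assume almost sure convergence. Fix a realization. By (3), the exact scaled error is (9) with $\hat G^{(T)},\hat\varepsilon^{(T)}$ in place of $G,\varepsilon^{(T)}$. Up to an additive constant, $2NE$ is the corresponding version $\hat F$ of (10).

Regard $F$ and $\hat F$ as functions of the pair $(s,\beta)$. Then $\hat F-F\to0$ uniformly for $s\in[0,1]^p$ and bounded $\beta$. For large $N$, both functions are at least $c\|\beta\|^2-c'$, with $c>0$ and $c'$ independent of $N$. Both are bounded at $s=(1,\dots,1)$, where $\beta_s=0$. Hence $\beta_s$ stays bounded at the minimizers of either function. So does $\beta_{\tilde s}$, because $1-\tilde s_j\le\max\{1,\rho\}(1-s_j)$. Both claims follow. ■

From now on, $J$ is a set of $k$ indices containing the support of $h$, and $\varepsilon_J$ is the corresponding subvector. We call $s$ a *near-minimizer* if $F(s)\le\min F+1$.

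Suppose that $\rho=1$ and that all near-minimizers satisfy $\|\delta_s\|^2\le\Phi_J$, where $\Phi_J$ depends on $h$ only through $J$. Lemma 2, applied along subsequences with fixed $J$, then gives $\mathcal R\le\max_J\mathbb E\Phi_J$. For fixed $h$, lower bounds transfer in the same way by Fatou's lemma.

### 3.2 A lower bound for every scheme

**Proposition 1. [Zero versus weak coefficients]** Consider any scheme, and let $M=1+\rho m$. In the white FIR experiment, for an absolute constant $c>0$:

- $\mathcal R\ge c\,p/M^2$ when $\theta_{\rm o}=0$;
- $\mathcal R\ge c\,kM$ when $\theta_{\rm o}=h/\sqrt N$, for some fixed $h$ with at most $k$ non-zero entries.

Consequently, $\bar{\mathcal R}\ge c\,(p/M^2)^{1/3}(kM)^{2/3}=c\,k^{2/3}p^{1/3}$.

*Proof:* We use two facts about Gaussian polynomials. First, a centred polynomial $U$ of degree at most two satisfies $\mathbb EU^4\le81(\mathbb EU^2)^2$ (Janson (1997), Chapter 5). Hölder's inequality gives $\mathbb EU_+=\frac12\mathbb E|U|\ge(\mathbb EU^2)^{1/2}/18$. By Cauchy–Schwarz,
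$$\mathbb P(U\ge0)\ge c_0:=1/324. \tag{11}$$

Second, let $B=\sum_l\sigma_l(\zeta_l+a_l)^2$, where the $\zeta_l$ are independent standard normal, the $a_l$ are constants, $\sigma_l\ge0$ and $\sum_l\sigma_l=m$. Then $\mathbb Ee^{-tB}\le\prod_l(1+2t\sigma_l)^{-1/2}\le(1+2tm)^{-1/2}$. Taking $t=1/(2\eta m)$ gives
$$\mathbb P(B\le\eta m)\le\sqrt{e\eta}\qquad(\eta>0). \tag{12}$$

Since $G=I$, the criterion separates over the coordinates. Fix $j$, and put $\mu=h_j$, $Z_T=\mu+\varepsilon^{(T)}_j$ and $Z=Z_{\mathcal D}\sim\mathcal N(\mu,1)$. The part of $F$ that depends on $s_j$ is $Bs_j^2-2As_j$, where
$$A=\sum_bw_bZ_{T_b}Z_{V_b},\qquad B=\sum_bw_bZ_{T_b}^2.$$
Because $T_b$ and $V_b$ are disjoint, $\mathbb EA=\mu^2$. Also $\mathbb EB=\mu^2+m$, and diagonalizing $B$ shows that (12) applies to it.

The unique minimizer $s^\star$ is the projection of $A/B$ onto $[0,1]$. Let $d=(1-s^\star)/s^\star\in[0,\infty]$ and $\gamma=1/(1+\rho d)$. By Lemma 2,
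$$\mathcal R=\sum_jr(h_j),\qquad r(\mu)=\mathbb E(\gamma Z-\mu)^2.$$

*Zero coefficients.* Let $\mu=0$. The vector $\omega=(\varepsilon_j^{(q)}-Z)_q$ is independent of $Z$. We can write
$$A=Z^2+Z\ell(\omega)+U(\omega),$$
with $\ell$ linear and $U$ quadratic. From $\mathbb EA=0$ we get $\mathbb EU=-1$, so $\mathbb P(U\ge-1)\ge c_0$ by (11).

Given $\omega$, the event $\{|Z|\ge2,\ Z\ell\ge0\}$ has probability at least $\mathbb P(Z\ge2)$. Hence $|Z|\ge2$ and $A\ge3$ with probability at least $c_1=c_0\mathbb P(Z\ge2)$. By Markov's inequality, these hold together with $B\le2m/c_1$ with probability at least $c_1/2$. On that event, $d\le B/A\le m/c_1$, so $\gamma\ge c_1/M$. Therefore $r(0)\ge2c_1^3/M^2$.

*Weak coefficients, $\rho\ge1$.* Take $\mu^2=\rho m$. By (11) and Markov's inequality, with probability at least $c_0/2$ we have both $B-A\ge m$ and $B\le4\rho m/c_0$. On that event,
$$d\ge1-s^\star\ge c_0/(4\rho).$$

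*Weak coefficients, $\rho<1$.* Take $\eta=c_0^2/(4e)$ and $\mu^2=\eta\rho m/2$. By (11) and (12), with probability at least $c_0/2$ we have both $A\le\mu^2$ and $B>\eta m$. On that event, $s^\star\le\rho/2$ and $d\ge1/\rho$.

In both cases, $1-\gamma\ge c_0/5$ with probability at least $c_0/2$. Since $\gamma Z-\mu=\gamma(Z-\mu)-(1-\gamma)\mu$ and $0\le\gamma\le1$,
$$\sqrt{r(\mu)}\ge c_2\sqrt{\rho m}-1$$
for an absolute constant $c_2>0$. If $\rho m\ge4/c_2^2$, give $k$ entries of $h$ the value $\mu$. Otherwise $M$ is bounded by an absolute constant, and $h=0$ proves the second claim because $p\ge k$. ■

The proof also shows that each zero coefficient receives a finite limiting penalty with probability at least $c_1$, whatever the scheme. Thus the selection consistency of Shao (1993) does not carry over to multi-ridge regression.

### 3.3 A matching upper bound

With correlated regressors, $F$ is in general neither separable nor convex. We first simplify it for a balanced scheme. Let $\omega^{(T)}=\varepsilon^{(T)}-\varepsilon$ and
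$$W=\frac1{Q(Q-1)}\sum_q\omega^{(q)}\omega^{(q)\prime}.$$
Then $(Q-1)W$ is Wishart with scale $\Sigma$ and $Q-1$ degrees of freedom, and is independent of $\varepsilon$.

Since $V_b$ is the complement of $T_b$, we have $\omega^{(V_b)}=-\omega^{(T_b)}/(m-1)$. By balance, the first two weighted moments of $\omega^{(T_b)}$ are those of sampling without replacement:
$$\sum_bw_b\,\omega^{(T_b)}=0,\qquad\sum_bw_b\,\omega^{(T_b)}\omega^{(T_b)\prime}=(m-1)W.$$
Substituting $\delta_s^{(T)}=\delta_s+P_s\omega^{(T)}$ into (10) gives $F=f+g$, where
$$f(s)=\delta_s'G\delta_s-2\varepsilon'\delta_s,\qquad g(s)=2\operatorname{tr}(P_sW)+(m-1)\operatorname{tr}(P_sGP_sW). \tag{13}$$

Equation (9) can be written as
$$\delta_a=D_a\varepsilon-\beta_a+D_a(I-G)\delta_a. \tag{14}$$
Insert this in the term $\varepsilon'\delta_a$ of $f(a)$. Since $\beta_a$ vanishes outside $J$ and $\|\delta_a\|\le\kappa(\|D_a\varepsilon\|+\|\beta_a\|)$, we obtain
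$$|f(a)+2\varepsilon'D_a\varepsilon|\lesssim\|D_a\varepsilon\|^2+\|\beta_a\|^2+\|\varepsilon_J\|^2. \tag{15}$$
Finally, with $H=P_s-P_a$,
$$g(s)-g(a)=2\operatorname{tr}(HW)+(m-1)\big[\operatorname{tr}(HGHW)+2\operatorname{tr}(HGP_aW)\big]. \tag{16}$$
By Lemma 1, this implies
$$|g(s)-g(a)|\lesssim m\|W\|\,\|s-a\|_1. \tag{17}$$

**Proposition 2. [Risk of balanced schemes]** Let us assume that the scheme is balanced, with $m\ge2$ and $Q>16p$. Then, in every regular ARX or OE experiment,
$$\mathcal R\lesssim km+p/m^2.$$

*Proof:* The singular values of a $\nu\times p$ standard Gaussian matrix lie within $\sqrt p+t$ of $\sqrt\nu$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek (2001), Theorem II.13). With $\nu=Q-1\ge16p$, this gives $\mathbb E\|W-\Sigma\|\lesssim\sqrt{p/Q}$. Taking $t=\sqrt\nu/4$, it also shows that the event
$$\Omega=\{I/(4\kappa)\preceq W\preceq9I/4\}$$
has probability at least $1-2e^{-p/2}$.

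Fix a near-minimizer $s$, and put
$$X=\|D_s\varepsilon\|^2,\qquad Y=mk(1+\|W\|)+\|\varepsilon_J\|^2\ge1.$$
By (17), changing only the entries in $J$ changes $g$ by $\lesssim Y$.

*Step 1: the bias.* Let $a$ equal $1$ on $J$ and $s$ elsewhere. Then $\beta_a=0$, so $\delta_a=P_a\varepsilon$ and $\|\delta_a\|^2\lesssim X+Y$.

Put $\Delta=\delta_s-\delta_a$ and $\psi=R_a^{-1}\Delta$. By (14), $\psi$ vanishes outside $J$. Hence $D_a\psi=\psi$ and $\Delta=P_a\psi$. Using $\|\psi\|\le2\|\Delta\|$, we get
$$f(s)-f(a)=\Delta'G\Delta+2\psi'(P_aG-I)\delta_a\ge\|\Delta\|^2/\kappa-4(\kappa+1)\|\Delta\|\|\delta_a\|.$$
The left-hand side is at most $g(a)-g(s)+1\lesssim Y$, so $\|\Delta\|^2\lesssim X+Y$. Since $\beta_s=D_s\varepsilon-R_s^{-1}\delta_s$,
$$\|\delta_s\|^2+\|\beta_s\|^2\lesssim X+Y. \tag{18}$$
It remains to bound $X$. We always have $X\le\|\varepsilon\|^2$. In Steps 2 and 3 we work on $\Omega$.

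*Step 2: level sets.* Let $\alpha_j=ms_j$ for $j\notin J$, and $\alpha_j=0$ for $j\in J$. For $0\le\tau\le m$, let $K=\{j:\alpha_j>\tau\}$. Let $a$ now be $s$ with its entries in $K$ set to zero. Then $\beta_a=\beta_s$ and $\|D_a\varepsilon\|^2\le X$. By (15) and (18),
$$g(s)-g(a)\le f(a)-f(s)+1\lesssim\sum_{j\in K}s_j\varepsilon_j^2+X+Y.$$

Let $s^\circ$ and $a^\circ$ be $s$ and $a$ with their entries in $J$ set to zero. By (17), the same bound holds for $g(s^\circ)-g(a^\circ)$. For $H=P_{s^\circ}-P_{a^\circ}\succeq0$, Lemma 1 gives $\operatorname{tr}(HW)\ge0$ and
$$\operatorname{tr}(HGHW)\gtrsim\|H\|_F^2\gtrsim\sum_{j\in K}s_j^2.$$
All entries of $a^\circ$ are at most $\tau/m$, so $\|P_{a^\circ}\|\le\kappa\tau/m$ and
$$|\operatorname{tr}(HGP_{a^\circ}W)|\le\|H\|_*\|P_{a^\circ}\|\|W\|\lesssim\frac\tau m\sum_{j\in K}s_j.$$
Insert these bounds in (16), use $m-1\ge m/2$, and multiply by $m$:
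$$\sum_{j\in K}\alpha_j^2\lesssim\sum_{j\in K}\alpha_j(\tau+\varepsilon_j^2)+m(X+Y).$$
By Young's inequality, for all $\tau\in[0,m]$,
$$\sum_{\alpha_j>\tau}\alpha_j^2\lesssim\sum_{\alpha_j>\tau}(\tau^2+\varepsilon_j^4)+m(X+Y). \tag{19}$$

*Step 3: integration over the levels.* The case $\tau=0$ of (19) gives
$$\sum_j\alpha_j^2\lesssim\sum_j\varepsilon_j^4+m(X+Y).$$
This does not yet prevent the $\alpha_j$ from concentrating where $|\varepsilon_j|$ is largest. As in the lemma of Gehring (1973), we gain integrability by combining the levels. Integrating (19) against $d\tau/\tau$ over $[1,m]$ gives
$$\sum_j\alpha_j^2\log_+\alpha_j\lesssim\sum_j\big(\alpha_j^2+\varepsilon_j^4\log_+\alpha_j\big)+m\log m\,(X+Y).$$
Since $\varepsilon_j^4\log_+\alpha_j\le\varepsilon_j^8+\alpha_j^2$, it follows that
$$\sum_j\alpha_j^2\log_+\alpha_j\lesssim\sum_j(1+\varepsilon_j^8)+m\log m\,(X+Y).$$

Distinguishing whether or not $\alpha_j\ge e^{\varepsilon_j^2/8}$, we have
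$$\alpha_j^2\varepsilon_j^2\le8\alpha_j^2\log_+\alpha_j+\varepsilon_j^2e^{\varepsilon_j^2/4}.$$
Therefore
$$X\le\|\varepsilon_J\|^2+\frac1{m^2}\sum_j\alpha_j^2\varepsilon_j^2\lesssim Y+\frac1{m^2}\sum_je^{\varepsilon_j^2/3}+\frac{\log m}{m}X.$$
If $m$ exceeds a constant depending on $\kappa$, the last term is absorbed in the left-hand side. For smaller $m$, we have directly $X\le\|\varepsilon\|^2\lesssim m^{-2}\sum_je^{\varepsilon_j^2/3}$.

*Step 4: expectation.* Combining this with (18), every near-minimizer satisfies
$$\|\delta_s\|^2\lesssim Y+\frac1{m^2}\sum_je^{\varepsilon_j^2/3}+\|\varepsilon\|^2\mathbf 1_{\Omega^c}.$$
Here $\mathbb EY\lesssim km$ and $\mathbb Ee^{\varepsilon_j^2/3}\le\sqrt3$. By independence of $\varepsilon$ and $W$, the last term has mean at most $2pe^{-p/2}\le2$. Lemma 2 completes the proof. ■

### 3.4 Coloured inputs

Proposition 1 uses a white input. For balanced schemes, the same two sources of error are present with correlated regressors.

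**Proposition 3. [Sharpness under correlation]** Consider a balanced scheme and a regular experiment.

(i) If $\theta_{\rm o}=0$, then $\mathcal R\gtrsim p/m^2$.

(ii) Let us assume that $\Sigma$ is a multiple of $G$, as it is for ARX models. There are $\eta,C>0$, depending only on $\kappa$, with the following property. If $Q\ge Cp$, $m\ge C$, and $h$ is fixed with $k$ non-zero entries of modulus $\sqrt{\eta m}$, then $\mathcal R\gtrsim km$.

*Proof:* (i) For $c\in(0,1)$, let $a_j=(c/m)\mathbf 1\{\varepsilon_j^2>\Sigma_{jj}\}$. Since $P_a\succeq D_a$,
$$f(a)\le\kappa^2\|D_a\varepsilon\|^2-2\varepsilon'D_a\varepsilon.$$
Since $P_a=D_a+D_a(I-G)P_a$ and $\|P_a\|_F\le\kappa\|a\|$,
$$\mathbb E[g(a)\mid\varepsilon]\le2\sum_ja_j\Sigma_{jj}+(2\kappa+m\kappa^2)\|a\|^2.$$
Hence
$$\mathbb EF(a)\le-\frac{2c}m\sum_j\mathbb E(\varepsilon_j^2-\Sigma_{jj})_++\frac{4\kappa^2c^2p}m.$$
For small $c$, this gives $\mathbb E(-\min F)\gtrsim p/m$. On the other hand, $\min F\le F(0)=0$ and $F(s)\ge-2\|\varepsilon\|\|\delta_s\|$. Lemma 2 and Cauchy–Schwarz give
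$$\mathcal R\ge\mathbb E\frac{(\min F)^2}{4\|\varepsilon\|^2}\ge\frac{(\mathbb E\min F)^2}{4p}\gtrsim\frac p{m^2}.$$

(ii) Let $\eta\le1$ and $m\ge2$. Let $s$ be a near-minimizer, let $a$ be $s$ with its entries in $J$ set to zero, and let $H=P_s-P_a\succeq0$.

Replacing $W$ by $\Sigma$ in (16) causes an error $\lesssim mk\|W-\Sigma\|$. After this replacement, the cross term is a positive multiple of $\operatorname{tr}(H\,GP_aG)\ge0$, so the right-hand side is $\gtrsim m\|s_J\|^2$. We bound $f(a)-f(s)$ by (15), using $\|D_s\varepsilon\|\le2\|\delta_s\|+\|h\|$. This yields
$$m\|s_J\|^2\lesssim\|\delta_s\|^2+\|\varepsilon_J\|^2+1+mk(\eta+\|W-\Sigma\|).$$
Also $h=\beta_s+D_sh$ and $\|\beta_s\|\le\|\varepsilon_J\|+2\|\delta_s\|$. Since $\|D_sh\|^2=\eta m\|s_J\|^2$,
$$\eta mk=\|h\|^2\lesssim\|\delta_s\|^2+\|\varepsilon_J\|^2+1+\eta mk(\eta+\|W-\Sigma\|),$$
with a constant independent of $\eta$. By Lemma 2,
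$$\eta mk\lesssim\mathcal R+k+\eta mk\big(\eta+\sqrt{p/Q}\big).$$
Choose $\eta$ small, and then $C$ large. ■

## 4. REGULARIZATION IN VALIDATION

To reduce overfitting, Maroni et al. (2023) suggest adding a tunable multiple of the ridge penalty to the validation loss. Let us fix the multiple so that validation and training use the same objective:
$$E^+(\lambda)=E(\lambda)+\tfrac12\sum_bw_b\big\|\Lambda\hat\theta^{(T_b)}(\lambda)\big\|^2, \tag{20}$$
extended by continuity to infinite penalties. With this weight, the limit criterion is affine in $P_s$. The continuous tuning problem then reduces to subset selection, to which the standard argument for complexity penalties applies (cf. Birgé and Massart (2001)).

**Proposition 4. [Risk of the modified criterion]** Let us assume that the scheme is balanced and that $\lambda^\star$ minimizes $E^+$. Then, in every regular ARX or OE experiment,
$$\mathcal R\lesssim km+p\,e^{-m/(16\kappa^2)}.$$
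In particular, take $Q=m=\lceil16\kappa^2\log(ep/k)\rceil$ and train on one block at a time. Then $\bar{\mathcal R}\lesssim k\log(ep/k)$.

*Proof:* By the normal equations, the limit version of $\sqrt N\Lambda\hat\theta^{(T)}$ is
$$\pi_s^{(T)}=\big(D_s(I-D_s)\big)^{1/2}\big(h+\varepsilon^{(T)}+(I-G)\delta_s^{(T)}\big).$$
Let $F^+=F+\sum_bw_b\|\pi_s^{(T_b)}\|^2$. The added terms are non-negative and vanish at $s=(1,\dots,1)$. Hence they stay bounded, together with $\beta_s$, at the minimizers of either the finite-sample or the limit criterion. For bounded $\beta_s$, the two versions of $\pi_s^{(T)}$ differ by $o(1)$, because the explicit term $h$ cancels. Thus Lemma 2 also holds for $E^+$ and $F^+$.

Put $\xi^{(T)}=Gh+\varepsilon^{(T)}$, so that $h+\delta_s^{(T)}=P_s\xi^{(T)}$. Using $P_s(G+\Lambda^2)P_s=P_s$ for finite $\lambda$, and continuity, we get
$$F^+(s)=\text{const}+\sum_bw_b\big(\xi^{(T_b)}-2\xi^{(V_b)}\big)'P_s\,\xi^{(T_b)}.$$
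Thus $F^+(s)$ and $\delta_s$ are both affine functions of $P_s$.

Let $a$ be the indicator vector of a set $K$. Then $F^+(a)=F(a)$ and $P_aGP_a=P_a$, so
$$g(a)=(m+1)\operatorname{tr}(P_aW)\ge m\sum_{j\in K}W_{jj}.$$
Since $\delta_a$ is supported on $K\cup J$, we also have $f(a)\ge\|\delta_a\|^2/(2\kappa)-2\kappa\|\varepsilon_{K\cup J}\|^2$. Therefore
$$\frac{\|\delta_a\|^2}{2\kappa}\le F^+(a)+2\kappa\|\varepsilon_J\|^2+\sum_j(2\kappa\varepsilon_j^2-mW_{jj})_+. \tag{21}$$
By Lemma 1(iii) and convexity of the squared norm, (21) extends to all $a\in[0,1]^p$.

For the indicator $\mathbf 1_J$, we have $f(\mathbf 1_J)=-\varepsilon'P_{\mathbf 1_J}\varepsilon\le0$. Any near-minimizer $s$ of $F^+$ therefore satisfies $F^+(s)\le1+(m+1)\operatorname{tr}(P_{\mathbf 1_J}W)$. This bound has mean $\lesssim km$.

Finally, $\mathbb P(\chi^2_\nu\le\nu/2)\le e^{-\nu/16}$ and $Q\ge m$. By independence of $\varepsilon$ and $W$,
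$$\mathbb E(2\kappa\varepsilon_j^2-mW_{jj})_+\le2\kappa e^{-(Q-1)/16}+2\kappa\,\mathbb E\Big(\varepsilon_j^2-\frac m{4\kappa^2}\Big)_+\lesssim e^{-m/(16\kappa^2)}.$$
Taking expectations in (21) completes the proof. ■

## 5. EXAMPLES

### 5.1 Example 1: FIR system with white input

For a balanced scheme, the rule in the proof of Proposition 1 becomes
$$s^\star=\frac{(Z^2-W_{jj})_+}{Z^2+(m-1)W_{jj}}.$$
Increasing $m$ strengthens the shrinkage but does not move the threshold. A zero coefficient is kept with probability $\mathbb P(|t_{Q-1}|>1)$, where $t_{Q-1}$ is a Student variable. This probability is about $0.42$ for $Q=3$ and $0.37$ for $Q=5$.

As $Q\to\infty$, we have $W_{jj}\to1$. For $|Z|>1$, the estimate then becomes $Z-mZ/(Z^2+m-1)$. If next $m\to\infty$, dominated convergence gives
$$m^2r(0)\to\mathbb E\big[Z^2(Z^2-1)_+^2\big]\approx9.95.$$
The largest displacement of $Z$ is asymptotic to $\sqrt m/2$ and occurs near $|Z|=\sqrt m$. Hence $\sup_\mu r(\mu)\sim m/4$. Within this limiting family, as $p/k\to\infty$, the best choice is $m\approx4.30\,(p/k)^{1/3}$, with worst-case risk about $1.61\,k^{2/3}p^{1/3}$.

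Under $E^+$, the rule is instead $s^\star=\mathbf 1\{Z^2>(m+1)W_{jj}\}$, so $m$ does move the threshold. With ordinary $Q$-fold splits, $m\le2$ and the risk at $\theta_{\rm o}=0$ is still of order $p$. Neither the modified criterion nor small training sets alone give the rate of Proposition 4.

### 5.2 Example 2: an optimal scheme with few splits

Theorem 1 does not require an exhaustive list of training sets. Choose a prime $m$ with $(p/k)^{1/3}<m\le2(p/k)^{1/3}$, which exists by Bertrand's postulate. Let $Q=m^n$ be the smallest power of $m$ exceeding $16p$.

Label the blocks by the points of $\mathbb F_m^n$, and take all affine hyperplanes as equally weighted training sets. The affine group acts transitively on pairs of distinct points, so the scheme is balanced. It attains (8) with
$$\frac{m(Q-1)}{m-1}<2Q\le32pm$$
splits.

## 6. CONCLUSIONS

For well-conditioned ARX and OE problems, the best fixed splitting scheme gives multi-ridge regression a worst-case asymptotic risk of order $k^{2/3}p^{1/3}$. The reason is a trade-off: reducing the error on the zero coefficients by a factor $M^2$ raises the error on weak coefficients by a factor $M$. Keeping the ridge penalty in the validation objective, together with small training sets, gives the order $k\log(ep/k)$.

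The results take $N\to\infty$ before $p$ and $k$ grow, and the optimal training fractions depend on $k$. The upper bounds concern global minimizers. Finite-sample versions, and guarantees for the points reached by gradient descent with correlated regressors, are not established here.
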